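# Necessary Conditions of Arbitrary Order with a Common Multiplier for a Strong Local Minimum in a Problem with Endpoint and Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osmolovskii's condition for a strong local minimum assigns to each critical direction a Pontryagin multiplier at which the second variation is nonnegative. It is vacuous when two opposite multipliers exist. We show, under the same assumptions, that the multiplier can be chosen to serve all other critical directions too, with a loss quadratic in their $L^1$-distance from the given one. This is the case $N=2$ of a necessary condition of any order $N\ge2$. We prove it for the Mayer problem with $C^N$ data, an arbitrary control set, a bounded measurable optimal control and no constraint qualification. For analytic data and a compact subanalytic control set, the conditions of all orders together are also sufficient, provided that all multipliers are normal and their extremals are regular apart from transversal switchings. We also obtain partial converses for abnormal problems.

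**Keywords** Strong minimum · Pontryagin minimum principle · Higher-order conditions · Abnormal extremal · Sliding modes

**Mathematics Subject Classification** 49K15

## 1 Introduction

Second-order conditions in optimal control usually say that the maximum of a quadratic form over a set of multipliers is nonnegative on a cone of critical directions. For a strong local minimum, conditions of this form go back to Levitin, Milyutin and Osmolovskii [2], and were extended to broken extremals and mixed constraints in [3]. Our starting point is Osmolovskii's theorem [1, Theorem 2.2] for the Mayer problem with smooth control constraints whose active gradients are linearly independent. It needs no qualification of the endpoint constraints. The paper [1] ends by asking for an analogue with an arbitrary compact control set.

Frankowska and Osmolovskii [4] admit general control sets when the endpoint constraints are inequalities. Ioffe [5] adds equalities under a regularity assumption and finds an extra quadratic term. Deng and Zhang [6] treat directions that are critical in Pontryagin's sense. Recently, Agrachev and Motta [7] gave necessary and sufficient second-order tests for normal piecewise regular extremals.

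A condition such as that of [1] has two limitations. First, it cannot decide optimality when the quadratic form degenerates. Abstract conditions of higher order are given in [2,8,9], and conditions based on short variations in [10]. Second, a maximum over multipliers is automatically nonnegative, at every order, if there are two opposite multipliers. Arutyunov [11] deals with this by bounding the index of the quadratic form. Avakov [12] introduces additional multipliers along suitable directions, an approach taken to higher order by Ledzewicz and Schättler [13]; see also Sussmann [14].

We address both limitations by showing that one multiplier serves many variations. Roughly, all critical variations of order $N$ that agree up to order $N/2$ have a common Pontryagin multiplier at which their $N$th variations are nonnegative (Theorem 2.2). Only smoothness of the data and boundedness of the reference control are assumed. For a single variation, the inequality is of the type found in [2,8,9]. The common multiplier and the accompanying quadratic estimate appear to be new. Already for $N=2$ they strictly strengthen the theorem of [1] under its own hypotheses (Corollary 2.1).

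These conditions come from a nonasymptotic inequality for the Lagrange function (Theorem 2.1). For a bounded control set, that inequality holds exactly when every nearby admissible process of smaller cost is abnormal. For analytic data and a compact subanalytic control set, we also prove converses to the conditions of finite order (Theorem 2.3). Under normality and a regularity assumption on the Hamiltonian, these conditions characterize a strong local minimum, strict or not.

The proof of Theorem 2.1 modifies Ekeland's proof of the minimum principle [15] by a quadratic penalty, whose effect is related to Polyak's local convexity principle [16]. We use sliding modes, as in [1,5], and the Dubovitskii–Milyutin change of time [17]. The converse adapts Morse's method of broken extremals and uses a bound on switchings of the kind due to Sussmann [18]; see also [19].

Section 2 states the problem and the results and gives two examples. Section 3 contains the proofs, and Sect. 4 concludes.

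## 2 Necessary Conditions in the Main Problem

### 2.1 Statement of the Main Problem

Write $w=(x,u)$ and $\xi=(x(0),x(1))$. The *main problem* is

$$\text{minimize } J(w):=F_0(\xi),\qquad F_i(\xi)\le0,\ i=1,\dots,k,\qquad K(\xi)=0,\tag{1}$$

$$\dot x=f(x,u),\qquad u(t)\in U\quad\text{a.e. in }[0,1].\tag{2}$$

All variables are finite-dimensional, the maps $f,F_i,K$ are at least $C^2$, and $U$ is an arbitrary nonempty set. A *process* is a pair $w\in W^{1,1}\times L^\infty$ satisfying (2). It is *admissible* if it also satisfies the constraints in (1). We fix an admissible process $\hat w$ and put

$$\Phi(\xi)=\big(F_0(\xi)-F_0(\hat\xi),F_1(\xi),\dots,F_k(\xi),K(\xi)\big)\in\mathbb R^m,\qquad Q=\mathbb R_-^{k+1}\times\{0\}.$$

### 2.2 Multipliers, Normal Processes and Strong Minima

Let $Q^*$ be the cone of row vectors $\lambda=(\alpha_0,\dots,\alpha_k,\beta)$ with all $\alpha_i\ge0$, and let $S=\{\lambda\in Q^*:|\lambda|=1\}$. Set

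$$l(\xi,\lambda)=\lambda\Phi(\xi),\qquad H(x,u,p)=pf(x,u).$$

The *costate* of $\lambda$ along a process $w$ solves $-\dot p=pf_x(x,u)$, $p(1)=l_{x(1)}(\xi,\lambda)$. For admissible $w$, let $M(w)$ consist of all $\lambda\in S$ such that $\alpha_iF_i(\xi)=0$ for $i\ge1$, $-p(0)=l_{x(0)}(\xi,\lambda)$, and

$$H(x(t),u',p(t))\ge H(x(t),u(t),p(t))\quad\forall u'\in U,\ \text{for a.a. }t.$$

Up to normalization, $M:=M(\hat w)$ is the compact set of multipliers used in [1].

**Definition 2.1** An admissible process $w$ is *abnormal* if $M(w)$ contains an element with $\alpha_0=0$, and *normal* otherwise. It is a *competitor* if $J(w)<J(\hat w)$. The process $\hat w$ is a *strong local minimum* if, for some $\varepsilon_0>0$, no competitor satisfies $\|x-\hat x\|_\infty<\varepsilon_0$. It is a *strong local minimum against normal competitors* if no normal competitor does so.

The first property implies the second.

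### 2.3 An Inequality for the Lagrange Function

Fix $R>0$. Let $b(u)$ be one plus the maximum of $|f|+|f'|+|f''|$ over the points $(x,u'')$ with $|x|\le\|\hat x\|_\infty+1$ and $|u''|\le\max(R+1,|u|)$. Put

$$\rho(w,w')=|x'(0)-x(0)|+\int_0^1b(u')\,|u'-u|\,dt.$$

The weight $b$ is constant for $|u|\le R+1$ and matters only for unbounded $U$.

**Condition $(P_R)$.** There are $C,\delta>0$ such that, for every process $w$ with $\|x-\hat x\|_\infty<\delta$ and $\|u\|_\infty\le R$, some $\lambda\in S$ satisfies

$$l(\xi',\lambda)+C\rho(w,w')^2\ge0\quad\text{for all processes }w'\text{ with }\rho(w,w')<\delta.\tag{3}$$

Neither the *center* $w$ nor $w'$ has to be admissible.

**Theorem 2.1** *If $\hat w$ is a strong local minimum against normal competitors, then $(P_R)$ holds for every $R$. Conversely, if $(P_R)$ holds, every competitor with $\|x-\hat x\|_\infty<\delta$ and $\|u\|_\infty\le R$ is abnormal. Thus the two properties are equivalent when $U$ lies in the ball of radius $R$.*

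### 2.4 Conditions of Order $N$ for a Strong Local Minimum

For an integer $r\ge1$, let $\omega=(u^1,\dots,u^r,v^1,\dots,v^r)$ range over $V=U^r\times\mathbb R_+^r$. The *associated system* is

$$\frac{dx}{d\tau}=\sum_{i=1}^rv^if(x,u^i),\qquad\frac{dt}{d\tau}=\sigma(\omega):=\sum_{i=1}^rv^i,\qquad\tau\in[0,1].\tag{4}$$

A *representation* of $\hat w$ is a bounded measurable $\omega_0:[0,1]\to V$ such that $t_0(\tau)=\int_0^\tau\sigma(\omega_0)$ satisfies $t_0(1)=1$, and $u_0^i=\hat u\circ t_0$ a.e. on $\{v_0^i>0\}$. Then $(\hat x\circ t_0,t_0)$ solves (4). The *trivial* representation has $r=1$ and $\omega_0=(\hat u,1)$. Varying the $v^i$ produces sliding modes, shifts of switching times and needle variations.

Let the data be $C^N$. A *variation of order $N$* of $\omega_0$ is a tuple $z=(z_1,\dots,z_N)$, where $z_j=(a_j,\omega_j)$ consists of a vector and a bounded measurable function, such that

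$$\int_0^1\sigma(\omega_j)\,d\tau=0\quad(1\le j\le N),\qquad\int_0^1\operatorname{dist}\Big(\sum_{j=0}^N\varepsilon^j\omega_j,V\Big)d\tau=o(\varepsilon^N)\quad(\varepsilon\downarrow0).\tag{5}$$

Put $\|z_j\|_1=|a_j|+\int|\omega_j|$. Solve (4) with the control $\sum_{j\ge0}\varepsilon^j\omega_j$ and the initial state $\hat x(0)+\sum_{j\ge1}\varepsilon^ja_j$, and expand

$$\Phi(\xi_\varepsilon)=\sum_{j=0}^N\varepsilon^j\Phi_j(z)+o(\varepsilon^N).$$

The variation is *critical* if $\sum_{j<N}\varepsilon^j\Phi_j(z)\in Q$ for all small $\varepsilon>0$. For $\lambda\in M$, set $\Omega_N(z,\lambda)=\lambda\Phi_N(z)$.

For example, take the trivial representation and leave $v$ unvaried. Let $w_j=(x_j,u_j)$ and $\xi_j$ be the Taylor coefficients of the pair and of its endpoints. Integration by parts gives

$$\Omega_2=\tfrac12l''(\xi_1,\xi_1)+\int_0^1\big(H_uu_2+\tfrac12H''(w_1,w_1)\big)dt,\tag{6}$$

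$$\Omega_3=l''(\xi_1,\xi_2)+\tfrac16l'''(\xi_1)^3+\int_0^1\big(H_uu_3+H''(w_1,w_2)+\tfrac16H'''(w_1)^3\big)dt,$$

where the derivatives are taken in $\xi$ and $w$ along $\hat w$.

**Condition $(C_N)$.** For each representation there is a constant $C$ with the following property. For every variation $z$ of order $N$ there is one $\lambda\in M$ such that all critical variations $z'$ of order $N$ with $z_j'=z_j$ for $j<N/2$ satisfy

$$\lambda\Phi_j(z')=0\quad(j<N),\qquad\Omega_N(z',\lambda)\ge-C\|z'_{N/2}-z_{N/2}\|_1^2.\tag{7}$$

For odd $N$, the norm in (7) is read as zero.

**Theorem 2.2** *Let $N\ge1$, and let the data be $C^{\max(N,2)}$. If $\hat w$ is a strong local minimum, or only a strong local minimum against normal competitors, then $(C_N)$ holds.*

In particular, $M\ne\emptyset$ and $\max_{\lambda\in M}\Omega_N(z,\lambda)\ge0$ for every critical $z$.

For $N=2$, suppose that $u_1,u_2$ are bounded first- and second-order tangents, that is, $\operatorname{dist}(\hat u+\varepsilon u_1+\varepsilon^2u_2,U)=o(\varepsilon^2)$ a.e. Suppose also that $\operatorname{dist}(\hat u+\varepsilon u_1,U)\le c(t)\varepsilon^2$ with $c$ integrable. Then (5) holds by dominated convergence. For such tangents, Theorem 2.2 answers the question of [1].

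Now consider the setting of [1]:

$$U=\{u:g(u)\le0\},\quad g\in C^2,\quad\text{the active gradients are linearly independent on }U.\tag{8}$$

Each $\lambda\in M$ determines a unique bounded $\mu(t)\ge0$ with $\mu g(\hat u)=0$ and $\bar H_u=0$, where $\bar H=H+\mu g$. The critical cone $\mathcal C$ consists of all $w\in W^{1,1}\times L^\infty$ such that

- $\dot x=f'(\hat w)w$ and $K'(\hat\xi)\xi=0$;
- $F_i'(\hat\xi)\xi\le0$ for $i=0$ and for all active $i$;
- $g_i'(\hat u)u\le0$ a.e. on $\{g_i(\hat u)=0\}$, for each $i$.

Put

$$\Omega(w,\lambda)=l''(\xi,\xi)+\int_0^1\bar H''(w,w)\,dt,\qquad\|w\|_1=|x(0)|+\int_0^1|u|\,dt.$$

**Corollary 2.1** *Assume (8), and let $\hat w$ be a strong local minimum. There is a constant $C$ such that for every $w\in\mathcal C$ some $\lambda\in M$ satisfies*

$$\Omega(w',\lambda)\ge-C\|w'-w\|_1^2\qquad\forall w'\in\mathcal C.\tag{9}$$

The single choice $w'=w$ gives [1, Theorem 2.2]. In the other direction, that theorem and continuity give only a loss linear in $w'-w$.

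### 2.5 Converse Statements for Analytic Problems

In this subsection $f,F_i,K$ are real-analytic and $U$ is compact and subanalytic. For instance, $U$ may be a compact set given by finitely many analytic inequalities.

An *analytic family through $\hat w$* consists of a compact subanalytic set $Z$, a point $\zeta_*\in Z$, initial states $a(\zeta)$, and controls $\omega(\tau,\zeta)=(u,v)$ of (4) with $r=1$, subject to the following requirements.

- The map $a$ is analytic near $Z$. On each interval $I$ of a fixed finite partition of $[0,1]$, the map $\omega$ extends analytically to a neighborhood of $\bar I\times Z$.
- For $\zeta\in Z$, we have $\omega\in V$ and $\int v\,d\tau=1$.
- We have $a(\zeta_*)=\hat x(0)$, and $\omega(\cdot,\zeta_*)$ is a representation of $\hat w$.

For $\zeta\in Z$ near $\zeta_*$, returning to the time $t$ (see Sect. 3.2) gives a process $w(\zeta)$. Its endpoints $\xi(\zeta)$ are analytic in $\zeta$.

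For $y=(x,p)$, let $\mathcal H(y)=\min_UH$, let $A(y)$ be the set of minimizers, and put $Y(y,u)=(f(x,u),-pf_x(x,u))$. Call a map on an open set *piecewise analytic* if it is continuous and agrees at each point with one of finitely many analytic maps on that set. Such a map is locally Lipschitz.

**Definition 2.2** A point $y_*$ is *regular* if $A(y)=\{\varphi(y)\}$ near $y_*$, with $\varphi$ piecewise analytic. It is a *transversal switching point* if there are piecewise analytic $U$-valued maps $\varphi^\pm$ near $y_*$ such that $\mathcal H^\pm(y)=H(x,\varphi^\pm(y),p)$ and $s=\mathcal H^--\mathcal H^+$ satisfy:

1. $\mathcal H^\pm$ are differentiable, with derivatives $H_y(x,\varphi^\pm(y),p)$;
2. $\mathcal H=\min(\mathcal H^+,\mathcal H^-)$, and $A=\{\varphi^\pm\}$ where $\pm s>0$;
3. $s(y_*)=0$, $s_p(y_*)\ne0$, and $s'(y_*)Y(y_*,u)>0$ for all $u\in A(y_*)$.

Under (8) with analytic $g$, a point is regular if the minimizer is unique and $\bar H_{uu}$ is positive definite on the common kernel of the $g_i'$ with $\mu_i>0$. Indeed, the nearby minimizer is then unique and continuous [20], and it solves one of finitely many nondegenerate analytic systems with a fixed active set. Neither strict complementarity nor transversal contact with the control constraints is needed.

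Transversal switching points occur when $A(y_*)$ consists of two such minimizers. They also occur when $f$ is affine in $u$, $U$ is a polytope and $A(y_*)$ is an edge. In both cases one requires that the two velocities differ and that the Poisson bracket of $\mathcal H^\pm$ be nonzero.

**Assumption (R).** For every $\lambda\in M$ and $t\in[0,1]$, the point $(\hat x(t),p(t))$ is regular or is a transversal switching point.

**Theorem 2.3** *Let the data be analytic and $U$ compact and subanalytic.*

*(a) If $(C_N)$ holds for all $N$, then no analytic family through $\hat w$ contains normal competitors $w(\zeta_n)$ with $\zeta_n\to\zeta_*$.*

*(b) Assume (R). Then $(C_N)$ holds for all $N$ if and only if $\hat w$ is a strong local minimum against normal competitors. If also $\hat w$ is normal, both properties are equivalent to $\hat w$ being a strong local minimum.*

### 2.6 Examples

*Example 2.1* For $\ell\in\{2,3\}$, minimize $-x_2(1)$ subject to

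$$\dot x=u\in\mathbb R^2,\qquad|u|^2\le1,\qquad x(0)=0,\qquad x_1(1)^2=x_2(1)^\ell.$$

The process $\hat w=0$ is not a local minimum. Its set $M$ consists of two opposite elements, with $l=\pm(x_1(1)^2-x_2(1)^\ell)$. So the condition of [1] holds, and so does $\max_M\Omega_N\ge0$ for every $N$.

For $\ell=2$, take the critical directions with $u=(1,1)$ and $u'=(1+\theta,1)$. Then (9) requires $\pm2(2\theta+\theta^2)\ge-C\theta^2$ for all $\theta$ with one fixed sign, which is impossible.

For $\ell=3$, the controls $(\varepsilon^3\pm\varepsilon^4,\varepsilon^2)$ define two critical variations of order 7 that agree up to order 3. Their values of $\Omega_7$ have opposite signs, so $(C_7)$ fails.

*Example 2.2* Minimize $x_3(1)+c\,x_2(0)^5$ subject to $x_1(0)=-\frac12$, $x_2(0)\ge0$, $x_3(0)=0$ and

$$\dot x_1=1,\qquad\dot x_2=0,\qquad\dot x_3=\tfrac12u^2+(x_1^2-x_2^2)u,\qquad u\in[0,1].$$

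Take $\hat u=0$ and $\hat x_2=0$. The multiplier is unique and has $\alpha_0>0$. Assumption (R) holds with $\varphi=\max(0,x_2^2-x_1^2)$. For $x_2=\varepsilon\in[0,\frac12]$, the least cost is $(c-\frac8{15})\varepsilon^5$. Hence $\hat w$ is a strong local minimum exactly when $c\ge\frac8{15}$.

The conditions of order at most 4 do not involve $c$, so they hold for all $c$. Now take $x_2=\varepsilon$. On the outer thirds of $[0,1]$, put $v=\frac32-3\varepsilon$ and $u=0$. On the middle third, put $v=6\varepsilon$ and $u=\varepsilon^2(1-(6\tau-3)^2)$. This variation of order 5 is critical, and $\Omega_5=\alpha_0(c-\frac8{15})$ gives the exact threshold.

## 3 Proofs of the Main Results

### 3.1 Proof of Theorem 2.1

The converse assertion follows from the next lemma.

**Lemma 3.1** *Let $w$ be admissible with $J(w)\le J(\hat w)$, and let $\lambda\in S$ satisfy (3). Then $\lambda\in M(w)$ and $\alpha_0(J(w)-J(\hat w))=0$.*

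*Proof* Taking $w'=w$ gives $\lambda\Phi(\xi)\ge0$. Every term of this sum is nonpositive, so all terms vanish. Now shift $x(0)$ by $\theta a$, or replace $u$ by a constant $u^0\in U$ on an interval of length $\theta$. In both cases $\rho=O(\theta)$, so the first variation of $l$ is nonnegative. The shifts give the condition on $p(0)$. The needles, taken at Lebesgue points with $u^0$ in a countable dense subset of $U$, give the minimum condition. □

For the direct assertion, take $\varepsilon_0\le1$ from Definition 2.1. Put $b_0=b(0)$ and $\delta=\varepsilon_0e^{-b_0}/4$, and fix a center $w$.

*Step 1: estimates.* For $|x|\le\|\hat x\|_\infty+1$, the increments of $f$ and $f_x$ from $u(t)$ to $u'$ are at most $b(u')|u'-u(t)|$. By Gronwall's inequality, any initial state and bounded control with $\rho':=\rho(w,w')\le\delta$ generate a process, and

$$\|x'-x\|_\infty\le e^{b_0}\rho',\qquad\|x'-\hat x\|_\infty<\varepsilon_0,\qquad\int b(u')\le b_0+1.\tag{10}$$

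The last bound holds because $|u'-u|\ge1$ wherever $b(u')>b_0$.

Let $\tilde w$ be another such process, with $\tilde\rho=\rho(w,\tilde w)$, and put $\Delta x=x'-\tilde x$. Let $p$ be the costate of $\lambda$ along $\tilde w$. It is linear in $\lambda$, so we can define $D(w')\in\mathbb R^m$ by

$$\lambda D(w')=\big(l_{x(0)}(\tilde\xi,\lambda)+p(0)\big)\Delta x(0)+\int_0^1p\big(f(\tilde x,u')-f(\tilde x,\tilde u)\big)dt.$$

Integration by parts shows that $\lambda(\Phi(\xi')-\Phi(\tilde\xi)-D(w'))$ equals

$$l(\xi')-l(\tilde\xi)-l'(\tilde\xi)(\xi'-\tilde\xi)+\int_0^1p\big[f(x',u')-f(\tilde x,u')-f_x(\tilde x,\tilde u)\Delta x\big]dt.\tag{11}$$

The bracket is bounded by $b(u')|\Delta x|^2+|f_x(\tilde x,u')-f_x(\tilde x,\tilde u)|\,|\Delta x|$. Hence (10) gives

$$|\Phi(\xi')-\Phi(\tilde\xi)-D(w')|\le L(\tilde\rho+\rho')^2,\tag{12}$$

with $L$ independent of $w,\tilde w,w'$.

*Step 2: penalization.* For $0<\eta\le1/R$, let $\mathcal Z$ be the set of processes with $\rho'\le\delta$ and $\|u'\|_\infty\le1/\eta$. It is complete in the metric

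$$\mathsf d(w',w'')=|x'(0)-x''(0)|+\operatorname{meas}\{u'\ne u''\}.$$

With $e_0=(1,0,\dots,0)^T$, the functional

$$G(w')=\operatorname{dist}(\Phi(\xi')+\eta e_0,Q)+L\rho(w,w')^2$$

is continuous and nonnegative on $\mathcal Z$. Ekeland's principle gives $\tilde w\in\mathcal Z$ minimizing $G+\eta\,\mathsf d(\cdot,\tilde w)$. Use this $\tilde w$ in the definition of $D$, and put $\tilde y=\Phi(\tilde\xi)+\eta e_0$.

Given $w',w''\in\mathcal Z$ and $\theta\in(0,1)$, let $w^\theta$ start at $\theta x'(0)+(1-\theta)x''(0)$ and use $u'$ on a set $E$ and $u''$ elsewhere. By Lyapunov's convexity theorem, $E$ can be chosen of measure $\theta$ so that

$$D(w^\theta)=\theta D(w')+(1-\theta)D(w''),\qquad\rho(w,w^\theta)\le\theta\rho(w,w')+(1-\theta)\rho(w,w'').$$

Thus $w^\theta\in\mathcal Z$, and the set $\{(D(w'),\varrho):w'\in\mathcal Z,\ \varrho\ge\rho(w,w')\}$ is convex.

Take $w''=\tilde w$. Then $\mathsf d(w^\theta,\tilde w)\le2\theta$, and (11) gives $\Phi(\xi^\theta)=\Phi(\tilde\xi)+\theta D(w')+O(\theta^2)$. Letting $\theta\downarrow0$, we obtain

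$$\max_{\lambda\in\Sigma}\lambda D(w')+2L\tilde\rho(\rho'-\tilde\rho)\ge-2\eta.$$

Here $\Sigma=\{\lambda\in Q^*:|\lambda|\le1,\ \lambda\tilde y=\operatorname{dist}(\tilde y,Q)\}$ is the subdifferential of the distance function. By the convexity just proved and the minimax theorem, one $\lambda\in\Sigma$ satisfies

$$\lambda\tilde y\ge0,\qquad\lambda D(w')+2L\tilde\rho(\rho'-\tilde\rho)\ge-2\eta\quad\forall w'\in\mathcal Z.\tag{13}$$

If $\tilde y\notin Q$, then $|\lambda|=1$. If $\tilde y\in Q$, then $\tilde w$ is a competitor. By (10) and the hypothesis, it has a multiplier $\lambda^0\in M(\tilde w)$ with $\alpha_0=0$. Then $\lambda^0\tilde y=0$ and $\lambda^0D\ge0$. Adding a suitable nonnegative multiple of $\lambda^0$ to $\lambda$ preserves (13) and makes the norm equal to one. So we may assume $\lambda\in S$ in both cases.

*Step 3: conclusion.* By (12) and (13), for all $w'\in\mathcal Z$,

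$$l(\xi',\lambda)\ge-3\eta+2L\tilde\rho(\tilde\rho-\rho')-L(\tilde\rho+\rho')^2=-3\eta+L(\tilde\rho-2\rho')^2-5L\rho'^2.$$

Let $\eta\to0$ along a sequence on which the multipliers converge. Every process with $\rho'\le\delta$ eventually belongs to $\mathcal Z$, so (3) holds with $C=5L$. □

### 3.2 Associated Problem, Sliding Modes, Proof of Theorem 2.2

The *associated problem* consists of (1), (4), the constraint $\omega\in V$, and $t(0)=0$, $t(1)=1$. It is a problem of the form (1), (2), with endpoint map $\bar\Phi=(\Phi,t(0),t(1)-1)$ and multipliers $\bar\lambda=(\lambda,\beta')$. For $r=1$ we call it the *$v$-problem*.

Fix a representation $\omega_0$. The curve $(\hat x\circ t_0,t_0)$ is also an admissible trajectory of the $v$-problem, with $v=\sigma(\omega_0)$ and with $u=\hat u\circ t_0$ where $v>0$.

*Step 1: change of time.* Given a competitor in the $v$-problem, choose a Borel version of its control. Compose its $x$ and $u$ with $t\mapsto\min\{\tau:t(\tau)=t\}$. Since $x$ is constant wherever $t$ is, the change of variables formula shows that the result is a process of the main problem with the same endpoints. If the competitor is uniformly close to $(\hat x\circ t_0,t_0)$, the new trajectory is close to $\hat x$. The new process is therefore abnormal.

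Its Hamiltonian is a.e. equal to a constant $-p^t$, as for any extremal of an autonomous system. The costate $(p\circ t,p^t)$, with $\beta'=(-p^t,p^t)$, shows that the original competitor is abnormal in the $v$-problem. Thus Theorem 2.1 applies to the $v$-problem. We take $R$ so large that $|(u^i,rv^i)|\le R$ whenever $|\omega|\le\|\omega_0\|_\infty+1$.

*Step 2: sliding modes.* Divide $[0,1]$ into $nr$ equal intervals. Given a bounded control $\omega$ of (4), use the controls $(u^i,rv^i)$, $i=1,\dots,r$, cyclically on these intervals. The indicator of the set on which the $i$th control is used tends weakly* to $1/r$. Hence the resulting trajectories of the $v$-problem converge uniformly to the trajectory of $\omega$.

For two processes of (4), the values of $\rho$ between their approximations converge to

$$\rho^a=|(x',t')(0)-(x,t)(0)|+\frac1r\sum_i\int_0^1b(u'^i,rv'^i)\,\big|(u'^i-u^i,\,r(v'^i-v^i))\big|\,d\tau.$$

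Consider any center whose trajectory is within $\delta$ of $(\hat x\circ t_0,t_0)$ and whose control satisfies $\|\omega\|_\infty\le\|\omega_0\|_\infty+1$. A limit point of the multipliers of its approximations is a unit vector $\bar\lambda$ with $\lambda\in Q^*$ and

$$\bar\lambda\bar\Phi+C(\rho^a)^2\ge0\quad\text{on all processes of (4) with }\rho^a<\delta.\tag{14}$$

*Step 3: choice of the multiplier.* For a variation $z$, choose a measurable $V$-valued control whose pointwise distance from $\sum\varepsilon^j\omega_j$ exceeds the distance to $V$ by at most $\varepsilon^{N+1}$. This control is within $O(\varepsilon)$ of $\omega_0$ in $L^\infty$, and within $o(\varepsilon^N)$ of the polynomial in $L^1$. Let $w_\varepsilon(z)$ be its process, starting at $(\hat x(0)+\sum\varepsilon^ja_j,0)$. On this process,

$$\bar\Phi=\Big(\sum_{j\le N}\varepsilon^j\Phi_j(z),0,0\Big)+o(\varepsilon^N).$$

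Let $\bar\lambda_\varepsilon$ satisfy (14) with center $w_\varepsilon(z)$. From now on, let $\varepsilon\to0$ along a sequence on which $\bar\lambda_\varepsilon\to\bar\lambda$. The limit satisfies (14) with the representation as center.

The proof of Lemma 3.1 applies to the associated problem and $\rho^a$. The costate is $(p\circ t_0,p^t)$, where $p$ is the costate of $\lambda$ along $\hat w$, $p^t$ is constant, and $\beta'=(-p^t,p^t)$. The Hamiltonian $\sum v^i(pf(x,u^i)+p^t)$ is homogeneous in $v$, so its minimum is zero. The map $t_0$ sends null sets, and the set $\{\sigma(\omega_0)=0\}$, to null sets. Hence

$$p(t)f(\hat x(t),u)\ge-p^t=p(t)f(\hat x(t),\hat u(t))\quad\forall u\in U,\ \text{for a.a. }t.$$

It follows that $|\beta'|\le\mathrm{const}\,|\lambda|$. Therefore $|\lambda|\ge c_0>0$, with $c_0$ independent of $z$, and $\lambda/|\lambda|\in M$.

*Step 4: expansion.* Let $z'$ be critical, with $z_j'=z_j$ for $j<N/2$, and let $\Delta$ be the norm in (7). Then

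$$\rho^a(w_\varepsilon(z),w_\varepsilon(z'))\le c_1\Delta\,\varepsilon^{N/2}+o(\varepsilon^{N/2}),$$

where $c_1$ is independent of $z$ and $z'$. Put $P(\varepsilon)=\sum_{j<N}\varepsilon^j\Phi_j(z')\in Q$. By (14),

$$\lambda_\varepsilon P(\varepsilon)+\varepsilon^N\lambda_\varepsilon\Phi_N(z')\ge-Cc_1^2\Delta^2\varepsilon^N+o(\varepsilon^N).$$

Each term $\lambda_{\varepsilon,i}P_i(\varepsilon)$ is nonpositive. Dropping these terms gives $\lambda\Phi_N(z')\ge-Cc_1^2\Delta^2$. The same inequality shows that each of them is $O(\varepsilon^N)$. Since $\deg P_i<N$, we get $\lambda_i=0$ unless $P_i\equiv0$. Dividing by $|\lambda|$ proves (7). □

### 3.3 Proof of Corollary 2.1

Put $B_\eta=\{t:-\eta<g_i(\hat u(t))<0\text{ for some }i\}$. These sets decrease to the empty set as $\eta\downarrow0$. Call $w\in\mathcal C$ *simple* if $u=0$ on some $B_\eta$.

We first approximate any $w\in\mathcal C$ by simple directions. Multiply $u$ by a scalar function $1+\psi$ in the linearized equation, keeping $x(0)$. This changes $x(1)$ by $\int\psi\chi\,dt$, where $\chi$ is a fixed bounded vector function. The finite-dimensional spaces

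$$\Big\{\int\psi\chi\,dt:\ \psi\in L^\infty,\ \psi=0\text{ on }B_\eta\Big\}$$

increase as $\eta\downarrow0$, so they stabilize at some $\eta_0$. The final space is closed and therefore contains $\int_E\chi$ for every measurable $E$.

Hence there are $\psi_\eta$, vanishing on $B_{\eta_0}$, with $\int\psi_\eta\chi=\int_{B_\eta}\chi$ and $\|\psi_\eta\|_\infty\to0$. For small $\eta$, the factor $1-\mathbf 1_{B_\eta}+\psi_\eta$ is nonnegative. Multiplying $u$ by it gives a simple critical direction with the same endpoints as $w$. These directions converge to $w$ in $L^2$.

Now let $w$ be simple. By (8) and compactness, there is a bounded measurable $u_2$, zero on $B_\eta$, with

$$g_i'(\hat u)u_2+\tfrac12g_i''(\hat u)(u,u)=0\quad\text{wherever }g_i(\hat u)=0.$$

Then $g(\hat u+\varepsilon u+\varepsilon^2u_2)\le o(\varepsilon^2)$ uniformly. Condition (8) gives $\operatorname{dist}(\cdot,U)\le\mathrm{const}\,|g^+|$ near compact subsets of $U$. So $z_1=(x(0),u,0)$ and $z_2=(0,u_2,0)$ form a critical variation of the trivial representation. Since $H_uu_2=\frac12\mu g''(u,u)$, formula (6) gives $\Omega_2(z,\lambda)=\frac12\Omega(w,\lambda)$.

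Theorem 2.2 now yields (9) for simple $w$ and $w'$, with one constant. Pass to the limit first in $w'$ and then in $w$, using the compactness of $M$. □

### 3.4 Analytic Families, Proof of Theorem 2.3(a)

We use two facts on subanalytic sets [21]. Sets defined by first-order formulas from polynomials, compact subanalytic sets and analytic maps restricted to such sets are subanalytic. Also, every point in the closure of a subanalytic set is the value at $\varepsilon=0$ of an analytic curve that lies in the set for small $\varepsilon>0$.

**Lemma 3.2** *Let $\Gamma_1,\dots,\Gamma_\ell\subset\mathbb R^m$ be points or closed balls such that each $\lambda\in M$ is negative on at least one of them. Suppose that an analytic family through $\hat w$ has parameters $\zeta_n^i\to\zeta_*$, and that there are positive $\gamma_n\to0$, with*

$$\Phi(\xi(\zeta_n^i))\in Q+\gamma_n\Gamma_i,\qquad|\zeta_n^i-\zeta_n^1|^2=o(\gamma_n),\qquad i=1,\dots,\ell.$$

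*Then some $(C_N)$ fails.*

*Proof* Consider the tuples $(\zeta^1,\dots,\zeta^\ell,\gamma,\theta)$ in a small closed ball about $(\zeta_*,\dots,\zeta_*,0,0)$ with

$$\zeta^i\in Z,\qquad\gamma>0,\qquad\Phi(\xi(\zeta^i))\in Q+\gamma\Gamma_i,\qquad|\zeta^i-\zeta^1|^2\le\theta\gamma.$$

They form a subanalytic set whose closure contains the center of the ball. Select an analytic curve, and let $N\ge1$ be the order of vanishing of $\gamma(\varepsilon)$.

The Taylor coefficients of $(a,\omega)$ along $\zeta^i(\varepsilon)$ form variations $z^i$ of order $N$. They agree for $j\le N/2$, because $\zeta^i-\zeta^1=o(\varepsilon^{N/2})$. The polynomial $\sum_{j<N}\varepsilon^j\Phi_j(z^i)$ has degree less than $N$ and lies within $O(\varepsilon^N)$ of $Q$. It therefore lies in $Q$ for small $\varepsilon>0$, so each $z^i$ is critical.

Condition $(C_N)$ with $z=z^1$ would give $\lambda\in M$ with $\lambda\Phi(\xi(\zeta^i(\varepsilon)))\ge o(\varepsilon^N)$ for all $i$. But for some $i$ the left side is at most $-c\gamma(\varepsilon)$ with $c>0$. □

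*Proof of Theorem 2.3(a)* Suppose that $w(\zeta_n)$ are normal competitors and $\zeta_n\to\zeta_*$. Fix $n$. Replace $u$ by $u^0\in U$ on $[\tau,\tau+\theta]$, where $\tau$ is interior to a partition interval. The derivative of $\Phi$ in $\theta$ at zero is a vector whose product with $\lambda$ is $v\,p(f(x,u^0)-f(x,u))$, evaluated at $\tau$.

Consider the convex cone generated by these vectors, by the range of the derivative of $\Phi$ with respect to the initial state, and by $\Phi(\xi(\zeta_n))-Q$. A unit vector $\lambda$ that is nonnegative on this cone belongs to $M(w(\zeta_n))$ and has $\alpha_0=0$. By normality, the cone is $\mathbb R^m$.

Apply Carathéodory's theorem to the $2m$ signed coordinate vectors $e^i$. It shows that at most $2m^2$ needles are needed to generate this cone. After a small displacement, their times are distinct.

Let $\Theta$ collect the shift of the initial state and the nonnegative lengths of these needles. The equality of the cone with $\mathbb R^m$ is Robinson's regularity condition for the inclusion $\Phi\in Q$ at $\Theta=0$. By his stability theorem [22], for small $\gamma>0$ each inclusion $\Phi\in Q+\gamma e^i$ has a solution with $|\Theta|\le c_n\gamma$. Choose $\gamma_n\to0$ so small that $c_n^2\gamma_n\to0$ and the needles stay disjoint and inside their partition intervals.

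Along a subsequence, the number of needles in each partition interval is constant. Enlarge the parameter by the initial shift, the needle values and the ordered needle endpoints. These endpoints and the partition points cut $[0,1]$ into a fixed number of intervals, possibly degenerate. Parametrize each affinely by a fixed interval, multiplying $v$ by the slope.

Along a further subsequence, the enlarged parameters converge to a point where the shift and all needle lengths vanish. With this base point we have an analytic family through $\hat w$. Lemma 3.2 with $\Gamma_i=\{e^i\}$ gives a contradiction. □

### 3.5 Number of Arcs of an Extremal

A *relaxed control* is a measurable family $\nu_t$ of probability measures on $U$. Relaxed controls form a convex, sequentially weakly* compact set, in which ordinary controls are dense, and trajectories depend continuously on them [23]. A *relaxed extremal* solves $\dot y=\int Y(y,u)\,d\nu_t$ with $\nu_t$ concentrated on $A(y(t))$.

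The next lemma is of the type proved in [18,19]. We include a proof of the form we need.

**Lemma 3.3** *Let $y_*$ be regular or a transversal switching point. There are a neighborhood $O$ of $y_*$, finitely many maps $\varphi_i$ analytic near $\bar O$, and numbers $T,n_0>0$ with the following property. Every relaxed extremal in $O$ of duration at most $T$ splits into at most $n_0$ arcs, on each of which $A(y(t))=\{\varphi_i(y(t))\}$ a.e. for a fixed $i$.*

*Proof* Near a switching point, $s(y(t))$ is strictly increasing, by Definition 2.2 and the upper semicontinuity of $A$. It therefore suffices to treat $\dot y=Y(y,\varphi(y))$, where $\varphi$ is piecewise analytic with pieces $\varphi_i$.

For a time interval $I$, put $I_i=\{t\in I:\varphi(y(t))=\varphi_i(y(t))\}$. Form a graph whose vertices are the $i$ with $I_i\ne\emptyset$, joining $i\ne i'$ when $I_i\cap I_{i'}\ne\emptyset$. The sets $I_i$ are relatively closed and cover $I$, so the graph is connected. We argue by induction on the number of edges. If there are none, one arc suffices.

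*Step 1: an expansion.* Suppose that $1$ is a vertex. Let $h_0$ be the vector of all differences $\varphi_i-\varphi_{i'}$ over the edges. Let $h_j$ be its $j$th Lie derivative along $Y(y,\varphi_1(y))$. The ring of analytic germs is Noetherian, so $|h_q|\le c\sum_{j<q}|h_j|$ near $y_*$ for some $q\ge1$. There are finitely many graphs, so $q$, $O$ and all constants can be chosen independently of the graph.

Write $h_j(t)=h_j(y(t))$. Connectedness gives $|\varphi-\varphi_1|\le c|h_0|$ on $I$, and hence $\dot h_j=h_{j+1}+O(|h_0|)$.

Let $t_*,t_*+\theta\in I$ with $|\theta|\le1$. As a function of $\varsigma\in[0,1]$, the vector $(\theta^jh_j(t_*+\theta\varsigma))_{j<q}$ solves the nilpotent shift system with an error bounded by $c|\theta|$ times its norm. Gronwall's inequality gives, in the maximum norm,

$$\Big|h_0(t_*+\theta)-\sum_{j<q}h_j(t_*)\frac{\theta^j}{j!}\Big|\le c|\theta|\sum_{j<q}c_j(\theta),\qquad c_j(\theta):=|h_j(t_*)|\frac{|\theta|^j}{j!}.\tag{15}$$

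If all $h_j(t_*)$, $j<q$, vanish for some $t_*$, then $h_0\equiv0$ on $I$ and one arc suffices. Assume that this never happens.

Say that $j$ *dominates* at $\theta\neq0$ if $c_j(\theta)>2q\,c_{j'}(\theta)$ for all $j'\ne j$. Some index dominates unless $|\theta|$ lies in one of at most $q^2$ *windows* $[\vartheta/(2q),2q\vartheta]$, where $\vartheta>0$ is a point at which two nonzero $c_j$ agree. On an interval of positive values of $|\theta|$ that avoids the windows, the dominating index $j$ is constant. For $T$ small, (15) then shows that the component of $h_0$ corresponding to a largest component of $h_j(t_*)$ has no zero there.

*Step 2: counting.* Call a compact subinterval of $I$ *full* if its graph contains all edges of the graph of $I$. Each component of $h_0$ has a zero on a full interval. We claim that the number of pairwise disjoint full intervals is at most a number $n_1$ depending only on $q$.

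Given many such intervals, remove the first and the last. Cut the convex hull of the rest into $8q^2+2$ equal parts, and choose a part containing the most intervals. The distance of one of the two removed intervals from this part exceeds $4q^2$ times the length of the part. Call that interval $J_1$, and repeat the construction inside the chosen part.

If there were enough intervals, we obtain $J_1,\dots,J_{q^2+1}$. Take $t_*$ in the last part. Every point of $J_i$ is more than $4q^2$ times as far from $t_*$ as every point of a later interval. So each window meets the set of distances of at most one $J_i$, and some $J_i$ avoids all windows. By Step 1 it is not full. This proves the claim.

A finite family of compact intervals with at most $n_1$ pairwise disjoint members is met by $n_1$ points: take the least right endpoint, discard the intervals containing it, and repeat. By compactness of $\bar I^{\,n_1}$, the same holds for the family of all full intervals. Removing these points leaves at most $n_1+1$ intervals, each of whose graphs has fewer edges. This completes the induction. □

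### 3.6 A Lower Estimate and a Limit Lemma

Assume (R) and $M\ne\emptyset$. Fix $\lambda^*\in M$ with costate $p^*$, and put $\hat y=(\hat x,p^*)$. Near a switching point, $s(\hat y(t))$ increases at a positive rate, and points with $s\ne0$ are regular. So there are finitely many switching times, and $A(\hat y(t))=\{\hat u(t)\}$ a.e.

**Lemma 3.4** *There are nodes $0=\vartheta_0<\dots<\vartheta_\ell=1$ and constants $\delta_1,C_1>0$ such that every relaxed trajectory $x=\hat x+\bar x$ with $\|\bar x\|_\infty\le\delta_1$ satisfies*

$$l(\xi,\lambda^*)\ge\int_0^1|\bar x|^2dt-C_1\sum_j|\bar x(\vartheta_j)|^2.\tag{16}$$

*Proof* Let $\kappa\ge1$. Choose nodes that include all switching times and have steps at most $1/\kappa$. Make the partition so fine that each interval has at most one switching endpoint, and that $\hat y$ stays in the corresponding neighborhood from Definition 2.2 on such an interval.

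On each interval put $P(t)=P_0+\kappa(t-\theta)\mathrm{Id}$. If there is a switching endpoint, let $\theta$ be that endpoint, and choose a symmetric $P_0$ with $P_0s_p=-s_x^T$ at $\hat y(\theta)$. This is possible because $s_p\ne0$. Otherwise let $\theta$ be the left endpoint and $P_0=0$. Then $P$ is bounded independently of $\kappa$.

Put $W=p^*\bar x+\frac12\langle P\bar x,\bar x\rangle$, $\pi=(P\bar x)^T$ and $\Delta=(\bar x,\pi)$. We have $(p^*+\pi)\dot x\ge\mathcal H(\hat y+\Delta)$, $\dot{\hat x}=\mathcal H_p(\hat y)$ and $\dot p^*=-\mathcal H_x(\hat y)$ a.e. Therefore

$$\dot W\ge\mathcal H(\hat y+\Delta)-\mathcal H(\hat y)-\mathcal H'(\hat y)\Delta+\tfrac\kappa2|\bar x|^2.\tag{17}$$

We claim that the first three terms on the right sum to at least $-c_2|\bar x|^2$, with $c_2$ independent of $\kappa$ and of the nodes, once $\delta_1$ is small enough.

Near regular points, $\mathcal H'=H_y(x,\varphi,p)$ is Lipschitz. So are $(\mathcal H^\pm)'$ near switching points. A finite covering of the curve $\hat y$ gives a common bound for these local Lipschitz constants. This proves the claim on intervals without a switching endpoint.

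On an interval to the right of a switching time $\theta$, write $\mathcal H=\mathcal H^++\min(0,s)$. The choice of $P_0$ gives $|s'(\hat y(t))\Delta|\le c\kappa(t-\theta)|\bar x|$, while $s(\hat y(t))\ge c'(t-\theta)$ with $c'>0$. If $c\kappa\delta_1\le c'$, then $s(\hat y+\Delta)\ge-c''|\bar x|^2$, with $c''$ independent of $\kappa$. The claim follows. Intervals to the left are treated in the same way with $\mathcal H^-$.

Take $\kappa=2c_2+2$, integrate (17) over each interval, and add. This bounds $p^*(1)\bar x(1)-p^*(0)\bar x(0)$ from below by an expression of the form in (16). By transversality, this quantity differs from $l(\xi,\lambda^*)$ by $O(|\xi-\hat\xi|^2)$. □

**Lemma 3.5** *Let $x_n\to\hat x$ uniformly be relaxed trajectories, and let $\lambda_n\to\lambda\in S$ with $\lambda\Phi(\hat\xi)=0$. Suppose that $(x_n,p_n)$ is a relaxed extremal between the nodes. Suppose also that the jumps of $p_n$, and the errors in the two transversality conditions for $\lambda_n$, tend to zero. Then $\lambda\in M$, and $p_n$ converges uniformly to its costate.*

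*Proof* Any weak* limit $\nu$ of the relaxed controls generates $\hat x$. Hence

$$\int p^*f(\hat x,u)\,d\nu_t=p^*\dot{\hat x}=\mathcal H(\hat y),$$

so $\nu_t$ is the unit mass at $\hat u(t)$ a.e. We can now pass to the limit in the linear adjoint equation, in the transversality conditions, and in the integral form of the minimum condition. □

### 3.7 Proof of Theorem 2.3(b)

Necessity is Theorem 2.2. Suppose that all $(C_N)$ hold, so that $M\neq\emptyset$. If $U$ is a single point, the processes near $\hat w$ form one analytic family, and part (a) excludes nearby normal competitors. So assume in Steps 1–3 that $U$ has at least two points.

The cone $\mathbb R_+M$ is convex. It contains no line, since otherwise $H$ would be constant on $U$ along an extremal, contrary to (R). Hence there is $e\in\mathbb R^m$ with $\lambda e>1$ on $M$. Put $\mathcal N=\{\lambda\in Q^*:|\lambda|\le1,\ \lambda e=1\}$. By the minimax theorem,

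$$\Psi(\xi):=\max_{\lambda\in\mathcal N}\lambda\Phi(\xi)=\inf_{\gamma\in\mathbb R}\big[\operatorname{dist}(\Phi(\xi)+\gamma e,Q)-\gamma\big].\tag{18}$$

Also, $\Psi\ge c_3\,l(\cdot,\lambda^*)$ with $c_3=1/(\lambda^*e)$.

We claim that $\Psi(\xi)\ge0$ for all processes uniformly close to $\hat x$. Suppose instead that $x_n\to\hat x$ uniformly and $\Psi(\xi_n)<0$.

*Step 1: broken extremals.* With $L=2c_3C_1+1$, minimize

$$\Psi(\xi)+L\sum_j|x(\vartheta_j)-x_n(\vartheta_j)|^2\tag{19}$$

over relaxed trajectories with $\|x-\hat x\|_\infty\le\delta_1$. A minimizer $\tilde x_n$ exists. The minimum is negative, so $\Psi(\tilde\xi_n)<0$. By (16),

$$c_3\int_0^1|\tilde x_n-\hat x|^2dt+\sum_j|\tilde x_n(\vartheta_j)-x_n(\vartheta_j)|^2\le2c_3C_1\sum_j|x_n(\vartheta_j)-\hat x(\vartheta_j)|^2\to0.$$

The trajectories have a common Lipschitz constant. Thus $\tilde x_n\to\hat x$ uniformly, and the bound $\delta_1$ is eventually inactive.

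Differentiate (19) along segments in the convex set of initial states and relaxed controls. The derivative is nonnegative. It is a maximum of affine functions, taken over the compact convex set of $\lambda\in\mathcal N$ attaining $\Psi(\tilde\xi_n)$. By the minimax theorem, one such $\lambda_n$ serves all segments.

Integration by parts then gives $p_n$ such that $(\tilde x_n,p_n)$ is a relaxed extremal between the nodes. Its jumps and transversality errors have size $2L|\tilde x_n(\vartheta_j)-x_n(\vartheta_j)|\to0$. Moreover, $\lambda_n\Phi(\tilde\xi_n)=\Psi(\tilde\xi_n)\to\Psi(\hat\xi)=0$.

Divide $\lambda_n$ and $p_n$ by $|\lambda_n|\ge1/|e|$, and pass to a subsequence. By Lemma 3.5, $(\tilde x_n,p_n)$ converges uniformly to the extremal $(\hat x,p)$ of some $\lambda\in M$.

*Step 2: an analytic family.* Cover this extremal by finitely many neighborhoods from Lemma 3.3. Along a subsequence, $(\tilde x_n,p_n)$ consists of a fixed number $q$ of arcs with a fixed list $\varphi_1,\dots,\varphi_q$ of analytic feedbacks. Let $\zeta_n$ list their initial points and durations. We may assume that $\zeta_n\to\zeta_*$.

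For $\zeta$ near $\zeta_*$, solve $\dot y=Y(y,\varphi_i(y))$ with the listed initial point and duration. Parametrize the $i$th arc affinely by $[(i-1)/q,i/q]$. On that interval put $u=\varphi_i(y)$, and let $v$ be $q$ times the duration. These controls are analytic in $(\tau,\zeta)$.

Let $Z$ consist of those $\zeta$ in a small closed ball about $\zeta_*$ for which

- the durations are nonnegative and sum to one;
- the $x$-components of consecutive arcs match;
- $u\in U$ along every arc.

This set is compact and subanalytic, and it contains $\zeta_n$ for large $n$. At $\zeta_*$, the arcs of positive duration are pieces of $(\hat x,p)$, and their controls lie in $A(\hat x,p)=\{\hat u\}$ a.e. So we have an analytic family through $\hat w$, with $\xi(\zeta_n)=\tilde\xi_n$.

Let $\Gamma$ be the closed unit ball centered at $-e$. Every element of $M$ is negative on $\Gamma$. By (18), $\Phi(\tilde\xi_n)\in Q+\gamma_n\Gamma$ for some $\gamma_n>0$. Then $\lambda^*\Phi(\tilde\xi_n)\le-\gamma_n(\lambda^*e-1)$, so $\gamma_n\to0$. Lemma 3.2 gives a contradiction, and the claim is proved.

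*Step 3: competitors.* A competitor close to $\hat x$ has $\Phi(\xi)\in Q$, hence $\Psi(\xi)=0$. By the claim and the density of ordinary controls, it is a local minimizer of $\Psi$ among relaxed trajectories. The first-order argument of Step 1, with $L=0$, gives $\lambda\in\mathcal N$ satisfying the minimum principle along it, with $\lambda\Phi(\xi)=0$. Since $J(w)<J(\hat w)$, this forces $\alpha_0=0$. Thus all nearby competitors are abnormal.

Finally, if competitors accumulate at $\hat x$, Lemma 3.5 applied to their abnormal multipliers gives $\lambda\in M$ with $\alpha_0=0$. So a normal $\hat w$ is a strong local minimum. □

## 4 Conclusions

At a strong local minimum, each nearby process determines a multiplier for which the Lagrange function, increased by the squared distance from that process times a constant, is nonnegative. The constant is uniform over controls with a given bound. Expanding this inequality gives necessary conditions of every order with a common multiplier, for any control set and without constraint qualification. They strengthen the theorem of [1] already at second order and remain informative when opposite multipliers exist. For normal analytic problems with a compact subanalytic control set satisfying (R), they are together sufficient.

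Assumption (R) excludes singular arcs. Without it, our converse covers only normal competitors in analytic families. We do not know whether, in an analytic problem with singular arcs, all conditions $(C_N)$ can hold while normal competitors converge to $\hat w$ in $W^{1,1}\times L^1$.
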